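# Causal Inference with Continuous Deconfounders: Exact Identification and Minimax Estimation for Generated Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Imai and Nakamura estimate the effect of a feature of a generated text or image by adjusting for a deconfounder, a learned function of the generator's internal representation. Their main theorem states that all separable deconfounders identify the same causal quantity. Read literally, its separability assumption excludes all confounding, and when the assumption is read as overlap the theorem is false. We prove a version that applies to continuous deconfounders of any form, including neural networks of any depth. We give the exact condition on the response functions under which it holds in every design. With $k$ outcome summaries and $q$ confounding features, identification is generic when $k>q$, and this threshold is sharp. We then construct a sequential experiment that does not learn a deconfounder. If the two potential outcome distributions are linked by an $\alpha$-smooth map, it attains the rate $n^{-\min(1/2,\,\alpha/q)}$ up to logarithms with $n$ respondents, whatever the dimension of the representation. This rate is minimax optimal up to logarithms, even for a researcher who is told the confounding features of every rated text.

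**Key Words:** causal inference, deep generative models, generic identification, minimax rates, sequential experiments, unstructured treatments

## 1 Introduction

A generative model supplies both a treatment object and the internal representation that produced it. Imai and Nakamura (2024), henceforth IN, use this representation to estimate the effect of one feature of the object with its other, unknown features held fixed. Their Theorem 1 asserts that it is enough to adjust for *any* function of the representation that is sufficient for the outcome and separable from the treatment. The invariance is essential, because a researcher cannot control which such function a neural network learns. Their Theorem 2 gives asymptotic normality, provided that the deconfounder, the outcome model and the propensity score all converge faster than $n^{-1/4}$.

In this paper, we determine when the invariance holds. Section 2 shows that the original hypotheses must change. We call a deconfounder separable if it takes all of its values on the frontier between treated and control representations. This property can be checked without outcome data, and for IN's architecture on a convex support it follows from overlap.

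We then establish three results (Section 3).

1. All separable continuous deconfounders give the correct answer, in every design, if and only if the response functions have a no-branching property (Theorem 1).
2. Branching generically has probability zero when the number of outcome summaries exceeds the number of confounding features, and no smaller number suffices (Theorem 2). In particular, fitting only the conditional mean generically fails with two or more confounding features.
3. A sequential experiment estimates the effect at the minimax rate, up to logarithms, with no convergence rate assumed for any learner (Theorems 3 and 4). It requires showing the same text to many respondents, and we prove that this is unavoidable.

**Related literature.** Later work on IN's method also relies on the invariance claim (Imai and Nakamura, 2025; Nakamura and Imai, 2026; Nakamura et al., 2026). Other approaches assume a link between the analyst's representation and the unknown confounders. Gui and Veitch (2023) need the outcome regression of both arms at every text. Neubrander et al. (2026) assume a known transformation that removes the treatment and keeps the confounders. Feldman et al. (2026) bound the bias when the chosen controls nearly balance the true confounders. Our conditions on the analyst's deconfounder involve only the observed distribution.

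The closest identification result is that of Deaner and Kwon (2025) for regression discontinuity designs. They match a unit to a frontier point with the same conditional mean, under comonotonicity of the two conditional means or a conditional or local variant of it. We take the idea of matching to the frontier from them. We replace comonotonicity by an exact condition and show when that condition is generic. The condition is the unique path lifting property of topology, and the positive half of the genericity result is a case of the probabilistic embedding theorem of Barański et al. (2020).

Our estimator combines multilevel Monte Carlo (Giles, 2008), successive elimination (Even-Dar et al., 2006) and barycentric spanners (Awerbuch and Kleinberg, 2008). Holzmann and Meister (2024) study polynomial matching on observed covariates, and Wang et al. (2022) estimate functionals of latent means by adaptive replication. The lower bound uses the standard method of moment matching (Wu and Yang, 2016; Zeng et al., 2024).

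## 2 The Experimental Design for Generated Treatments

### 2.1 The original experiment

In IN's running example, a language model writes a candidate biography $X$ from an internal representation $R$, and a respondent scores it from 0 to 100. The treatment $T=g_T(X)$ records military experience. An unknown vector $U=g_U(X)$ collects the other features that affect the score.

IN's separability assumption forbids any factorization $g_U(x)=\tilde g(g_T(x),g'(x))$ with $\tilde g(1,g'(x))\ne\tilde g(0,g'(x))$ for some $x$. Such a factorization exists whenever $U$ takes two values. Let $g'$ be the identity, set $\tilde g(g_T(x),x)=g_U(x)$, and let $\tilde g(1-g_T(x),x)$ be a different value. The literal assumption therefore forces $U$ to be constant.

IN's proof draws two consequences from the assumption: sufficiency for the outcome, and overlap. These do not imply invariance. Let $R$ be uniform on $[-1,1]$, $T=1\{R>0\}$ and $U=|R|$, and let $Y$ be Bernoulli with mean $U$ in both arms. Put
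$$
f(R)=TR+(1-T)(|R|+R^2)/2 .
$$
Then $(T,f(R))$ determines $R$, so $Y\perp R\mid T,f(R)$, and the propensity score of $f$ is bounded away from zero and one. Adjusting for $f$ gives a treated mean of $\mathbb E f(R)=11/24$, whereas the truth is $1/2$. The gap in the proof is that it conditions on $T=t$ at representations whose treatment is $1-t$.

### 2.2 Using the generator to produce pairs

Our identification results concern the original experiment. For estimation, we make one further use of the generator. Take a treated and a control representation, decode their midpoint, and let the midpoint replace the endpoint with the same treatment. On a convex support, repeated bisection gives two arbitrarily close representations with opposite treatments, and it uses no respondents.

If $U$ is continuous in $R$, the two members of such a pair have almost the same confounding features. The researcher does not know these features, and their distribution generally differs from that in the population. The statistical problem is to carry effects from the pairs to the population.

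## 3 The Proposed Methodology

### 3.1 Assumptions and causal quantity of interest

Let $\mathcal R\subset\mathbb R^d$ be the support of $R$, and let $|\cdot|$ be the maximum norm. The first assumption summarizes IN's design, without their separability clause.

**Assumption 1 (Design).** We have $T=f_T(R)\in\{0,1\}$ for a known measurable $f_T$, with $0<\mathbb P(T=1)<1$, and $U=g(R)\in[-1,1]^q$ for an unknown measurable $g$. Respondents are i.i.d. and independent of the representations they are shown. A respondent shown $r$ reports $Y(f_T(r),g(r))$.

Fix a summary $s(Y)\in[0,1]^k$. On $\mathcal U=g(\mathcal R)$, define the *response functions* $p_t(u)=\mathbb E\,s(Y(t,u))$. The *profile* of a representation and the quantity of interest are
$$
z(r)=\big(p_0(g(r)),\,p_1(g(r))\big),\qquad Z=z(R),\qquad \theta=(\theta_0,\theta_1)=\mathbb E Z .
$$
If $Y$ has $k+1$ categories and $s$ lists $k$ category indicators, then $\theta_t$ is the distribution of $Y(t,U)$, which is the target of IN's Theorem 1. The average treatment effect is then a linear function of $\theta$. Respondent covariates may be included in $Y$, which increases $k$.

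**Assumption 2 (Continuity).** The set $\mathcal R$ is compact and path connected, and $g,p_0,p_1$ are continuous.

Let $\mathcal R_t$ be the support of $R$ given $T=t$. These two closed sets cover $\mathcal R$. We call $\mathcal B=\mathcal R_0\cap\mathcal R_1$ the *frontier*.

**Definition 1 (Separable Deconfounder).** A *deconfounder* is a continuous map $f$ from $\mathcal R$ to a Euclidean space, together with continuous $\mu_0,\mu_1$ on $f(\mathcal R)$, such that $\mathbb E[s(Y)\mid R]=\mu_T(f(R))$ almost surely. A map $f$ is *separable* if $f(\mathcal B)=f(\mathcal R)$.

Separability says that, at each value of $f$, the treatment can be switched with an arbitrarily small change in the representation. It makes $\mu_t$ the unique continuous version of $\mathbb E[s(Y)\mid T=t,f(R)=\cdot\,]$.

**Lemma 1 (Overlap and Separability).** *Let $\mathcal R$ be compact, and let $f$ be continuous with connected level sets. If $0<\mathbb P(T=1\mid f(R))<1$ almost surely, then $f$ is separable.*

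The proof is in Appendix S1.1. On a convex support, the map $r\mapsto\max(Wr+b,0)$ has convex level sets. The lemma therefore covers the one-layer deconfounder that IN implement.

Our key condition concerns the set of profiles $\Gamma=z(\mathcal R)$. Call $x\in\Gamma$ *$t$-ambiguous* if there are continuous paths $\gamma,\gamma':[0,1]\to\Gamma$ whose arm-$t$ components coincide throughout, with
$$
\gamma(0)=\gamma'(0),\qquad \gamma(1)=x\ne\gamma'(1).
$$
Such paths branch in a way that cannot be seen from arm $t$.

**Assumption 3 (No Branching).** Almost surely, $Z$ is not $T$-ambiguous.

There is no ambiguous profile if both projections of $\Gamma$ to $[0,1]^k$ are locally injective, since $\{\gamma=\gamma'\}$ is then open, closed and nonempty. Comonotonicity is a special case, with $k=1$ and both projections injective. Assumption 3 also holds if
$$
\text{almost surely, } U \text{ is the only } u\in\mathcal U \text{ with } p_T(u)=p_T(U). \tag{1}
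$$

### 3.2 Nonparametric identification

**Theorem 1 (Identification by Any Separable Deconfounder).** *Suppose that Assumptions 1 and 2 hold.*

*(a) Under Assumption 3, every separable deconfounder satisfies $\mu_t(f(R))=p_t(U)$ almost surely for both $t$. Hence*
$$
\theta_t=\int_{\mathcal R}\mathbb E[s(Y)\mid T=t,\ f(R)=f(r)]\,dF(r), \tag{2}
$$
*where $F$ is the law of $R$. A separable deconfounder exists if and only if $z$ is separable, and in particular if $g$ is.*

*(b) Conversely, suppose that $\Gamma$ contains an ambiguous profile. Then some model with the same $\Gamma$ satisfies Assumptions 1 and 2, has separable $g$, and admits a separable deconfounder $f$ for which (2) is false. The propensity scores of both $g$ and $f$ lie in $[1/8,7/8]$.*

The proof is in Appendix S1.2. Thus (2) holds in all designs with profile set $\Gamma$ exactly when $\Gamma$ has no ambiguous profile. The dimension and functional form of $f$ are unrestricted.

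To see how demanding Assumption 3 is, consider the response functions $p_t^A(u)=p_t(u)+A_tu$, where $A=(A_0,A_1)$ is a pair of $k\times q$ matrices. All small $A$ give valid response functions when the $p_t$ stay in the interior of the set of possible means. "Almost every" refers to Lebesgue measure.

**Theorem 2 (Order Condition).** *Suppose that Assumptions 1 and 2 hold.*

*(a) Let $k>q$ and let $p_0,p_1$ be Lipschitz. For almost every $A$, the functions $p_t^A$ satisfy (1), so every separable deconfounder satisfies (2).*

*(b) Let $k<q$, $\mathcal U=[-1,1]^q$ and $p_0,p_1\in C^1$. Suppose that $g$ is separable and maps some point outside $\mathcal R_1$ to the interior of $\mathcal U$. For almost every $A$, some separable deconfounder violates (2).*

*(c) Let $k=q$. There are smooth $p_0,p_1$ and a design with separable $g$ such that, for every $A$ near zero, some separable deconfounder violates (2).*

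The proof is in Appendix S1.3. A score from 0 to 100 has $k=100$, so its distribution generically accommodates 99 confounding features. The mean independence condition that IN use for estimation corresponds to $k=1$.

Separability cannot be weakened to overlap, however large $k$ is.

**Proposition 1 (Necessity of Separability).** *Consider the models that satisfy Assumptions 1 and 2 and condition (1), and in which $U$ has a positive density on $[-1,1]^q$ in each arm. Within this class, the law of $(Y,T,R)$ determines $\theta$ if and only if $g$ is separable.*

The proof is in Appendix S1.4.

### 3.3 Estimation and inference

We now use pairs such as those of Section 2.2. Assumptions 2 and 3 are replaced by the two conditions below. The map $g$ may be any measurable function, and $\mathcal R$ may be discrete.

**Assumption 4 (Pairs).** The researcher can draw i.i.d. pairs $(R^0,R^1)\in\mathcal R^2$ with $f_T(R^t)=t$. The features $U^t=g(R^t)$ satisfy $|U^0-U^1|\le\zeta$. For both $t$ and all measurable $E$,
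$$
\mathbb P(U\in E,\,T=t)\le\Lambda\,\mathbb P(U^t\in E).
$$

This is a quantitative form of separability. It does not require $U$ to have a density.

**Assumption 5 (Regularity).** Let $\alpha\ge1$ and $\beta=\lceil\alpha\rceil-1$. For both $t$:

(a) $L^{-1}|u-u'|\le|p_t(u)-p_t(u')|\le L|u-u'|$ on $\mathcal U$.

(b) $p_{1-t}=\varphi_t\circ p_t$ for some $\varphi_t:[0,1]^k\to\mathbb R^k$. The derivatives of $\varphi_t$ up to order $\beta$ are bounded by $L$, and those of order $\beta$ are $(\alpha-\beta)$-Hölder with constant $L$.

If the $p_t$ are smooth embeddings of the cube, Assumption 5 holds for every $\alpha$ with some $L$. By Whitney's theorem, smooth maps are generically embeddings when $k>2q$.

Let $n$ be the number of respondents, $\ell=\lceil\log_2n\rceil$ and $D=\binom{k+\beta}{k}$. To *measure* a text at precision $\rho$ is to average $s(Y)$ over $\lceil3\ell/\rho^2\rceil$ new respondents. For a text in arm $t$, a *search* with dyadic radius $h$ and budget $m$ proceeds as follows.

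1. Measure the text at precision $h^\alpha$, obtaining $\hat v$.
2. Draw a new pair. Measure its arm-$t$ member at precisions $\rho=1,1/2,\dots,h$ in turn, and discard the pair as soon as a measurement is farther than $3\rho$ from $\hat v$.
3. If the pair is retained, measure both members afresh at precision $h^\alpha$. Write $\hat V_i$ for the arm-$t$ result and $\hat W_i$ for the other.
4. Look for weights on the retained pairs such that
$$
\sum_i|w_i|\le D,\qquad \sum_iw_i\psi(\hat V_i)=\psi(\hat v)\quad\text{for all polynomials }\psi\text{ of degree at most }\beta. \tag{3}
$$
If they exist, take those of least Euclidean norm and return $\sum_iw_i\hat W_i$. Otherwise go back to step 2.

The search stops and *fails* if it would need more than $m$ respondents.

We impute the profile of a text by a vector $\hat Z_m$. Its arm-$t$ component is the average of $s(Y)$ over $m$ respondents. For the other component, run searches with budget $m$ at $h=2^{-1},\dots,2^{-\ell}$. Keep the output for the smallest successful radius, clipped to $[0,1]^k$, or use zero if all searches fail. This takes at most $(\ell+1)m$ respondents.

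Let $J$ be the largest integer with $2(\ell+1)^22^J\le n$, and let $j_0=\lceil6\log_2\ell\rceil$. Assume that $n$ is large enough for $J>j_0$, and put $N=2^{J-j_0}\asymp n/\ell^8$. With independent draws $R_{ji}$ from the population, define
$$
\hat\theta=\frac1N\sum_{i=1}^N\hat Z_{2^{j_0}}(R_{j_0i})+\sum_{j=j_0+1}^J\frac1{2^{J-j}}\sum_{i=1}^{2^{J-j}}\Big\{\hat Z_{2^j}(R_{ji})-\hat Z_{2^{j-1}}(R_{ji})\Big\}.
$$
There are at most $\ell+1$ levels, each using at most $2(\ell+1)2^J$ respondents, so the total is at most $n$. The procedure does not require knowledge of $q$, $L$, $\Lambda$ or $\zeta$.

**Theorem 3 (Rate and Asymptotic Normality).** *Let $a=\min(1/2,\alpha/q)$. Under Assumptions 1, 4 and 5,*
$$
\big(\mathbb E|\hat\theta-\theta|^2\big)^{1/2}\le C\,(n^{-a}\log^4n+\zeta),
$$
*where $C$ depends only on $(k,q,\alpha,L,\Lambda)$. Suppose also that $\alpha\ge q/2$ and that the pairs are refined with $n$ so that $\zeta\le n^{-1/2}$, with the population and the constants fixed. Then*
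$$
\sqrt N(\hat\theta-\theta)\xrightarrow{d}\mathcal N(0,\Sigma),\qquad\Sigma=\operatorname{Var}(Z).
$$
*The sample covariance $\hat\Sigma$ of the $N$ imputations at level $j_0$ is consistent. For every vector $c$, the interval*
$$
c^\top\hat\theta\pm1.96\sqrt{(c^\top\hat\Sigma c+\ell^{-1/2})/N}
$$
*has asymptotic coverage at least 95%.*

The proof is in Appendix S1.5. The bound involves neither $d$ nor the complexity of $g$.

For the lower bound, let $Y$ have $k+1$ categories, let $s$ list their indicators, and let $\tau$ be the first coordinate of $\theta_1-\theta_0$. A *procedure* knows $f_T$, the law of $R$ and the law of the pairs. It may choose any $n$ points of $\mathcal R$ sequentially, with repetition, and it observes one response at each.

**Theorem 4 (Optimality and the Need for Replication).** *Let $k\ge q$, $L\ge8k$, $\Lambda\ge2$ and $0\le\zeta\le1$. Consider the worst-case root mean squared error for $\tau$ over the models that satisfy Assumptions 1, 4 and 5.*

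*(a) For large $n$, every procedure has error at least $c\,(n^{-a}/\log^2n+\zeta)$, where $c>0$ depends only on $(k,q,\alpha)$. The first term remains if $U$ is revealed for every rated text.*

*(b) If no text is shown to more than $b$ respondents, the error is at least a constant $c_b>0$ for every $n$.*

The proof is in Appendix S1.6. When $\zeta$ is negligible, not observing the confounders therefore costs at most a power of $\log n$.

### 3.4 Practical implications and diagnostics

For the original experiment, Theorems 1 and 2 suggest two changes. The network should predict the vector $s(Y)$. Its fitted profile $\hat z=(\hat\mu_0\circ\hat f,\hat\mu_1\circ\hat f)$ should then be checked for separability, by comparing its values on population texts with its values on the frontier.

These two steps give consistency. Define
$$
\Delta(\hat z)=\int|\hat z_{f_T(r)}(r)-z_{f_T(r)}(r)|^2\,dF(r)+\max_{r\in\mathcal R}\operatorname{dist}\big(\hat z(r),\hat z(\mathcal B)\big).
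$$
The maps from $\mathcal R$ to $[0,1]^{2k}$ with a given Lipschitz constant form a compact set in the uniform norm, and $\Delta$ is continuous on it. If $\Delta(\hat z)=0$, then $\hat z$ is a separable deconfounder, so $\hat z=z$ under Assumptions 1–3. Hence $\Delta(\hat z)\to0$ within this set implies $\hat z\to z$ uniformly.

## 4 Concluding Remarks

We have characterized when every separable continuous deconfounder identifies the effect of a generated treatment. We have also given an experiment that estimates this effect at a nearly optimal rate without learning a deconfounder.

The results have three limitations. First, a particular model need not be generic. If $U$ only shifts the location of the outcome, further summaries add no information, and Assumption 3 is a substantive restriction. Second, continuity is natural for images but is an idealization for discrete text. For text the relevant result is Theorem 3, where the gap within pairs enters through $\zeta$. Third, Theorem 3 changes the design and loses logarithmic factors relative to $n^{-1/2}$. These factors and the constants are large, and we have not evaluated the estimator numerically. A version tuned for a few thousand respondents remains to be developed.

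# Supplementary Appendix

## S1 Proofs

### S1.1 Proof of Lemma 1

The set $E=f(\mathcal R)\setminus f(\mathcal R_t)$ is relatively open, and $\mathbb P(f(R)\in E,T=t)=0$. Overlap gives $\mathbb P(f(R)\in E)=0$. Since $f^{-1}(E)$ is an open subset of the support, it is empty. Thus every level set of $f$ meets both $\mathcal R_0$ and $\mathcal R_1$. It is connected and covered by these two closed sets, so it meets their intersection. ∎

### S1.2 Proof of Theorem 1

**(a)** Put $z'=(\mu_0\circ f,\mu_1\circ f)$. The continuous functions $z_t$ and $z'_t$ agree almost surely given $T=t$, so they agree on $\mathcal R_t$. Hence $z=z'$ on $\mathcal B$, and separability gives
$$
z'(\mathcal R)=z'(\mathcal B)=z(\mathcal B)\subset\Gamma .
$$
Let $r\in\mathcal R_t$. Follow a path in $\mathcal R$ from $r$ to a point of $\mathcal R_{1-t}$, and stop it when it first meets $\mathcal R_{1-t}$. The stopped path lies in the closed set $\mathcal R_t$ and ends in $\mathcal B$.

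Reverse this path. Its images under $z$ and $z'$ are paths in $\Gamma$ with a common starting point and equal arm-$t$ components. Therefore $z'(r)=z(r)$ unless $z(r)$ is $t$-ambiguous. Since $R\in\mathcal R_T$ almost surely, Assumption 3 gives $z'(R)=Z$ almost surely, and (2) follows.

By continuity, $z'=z$ on all of $\mathcal R$, so $z$ is separable. Conversely, if $z$ is separable, it is itself a separable deconfounder, with the coordinate projections as $\mu_0,\mu_1$.

**(b)** Let $\gamma,\gamma'$ witness $t$-ambiguity. Choose a probability measure $\lambda$ with support $[0,1]$ and enough mass at 1 that $\int(\gamma'-\gamma)\,d\lambda\ne0$. Let $\nu$ be the average of the law of $Z$ and the two image measures $\gamma_*\lambda$ and $\gamma'_*\lambda$. Its support is $\Gamma$.

Take the compact, path connected space
$$
\tilde{\mathcal R}=(\Gamma\times[-1,1])\cup(\{\gamma(0)\}\times[-2,-1]).
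$$
With probability $1/2$, draw $R$ from $\nu\otimes\mathrm{Unif}[-1,1]$. Otherwise let $R=(\gamma(0),-1-v)$ with $v\sim\lambda$. Set $T=t$ exactly when the last coordinate is nonpositive, so that the frontier is $\Gamma\times\{0\}$.

On $\Gamma\times[-1,1]$, let $g(x,y)=f(x,y)=x$. At $(\gamma(0),-1-v)$, let $g=\gamma(v)$ and $f=\gamma'(v)$. Both maps are continuous and separable. Give each $x\in\Gamma$ the potential outcomes of the lexicographically first $u\in\mathcal U$ with profile $x$. The response functions are then the coordinate projections.

Because $\gamma$ and $\gamma'$ agree in arm $t$, the map $f$ is a deconfounder with these projections as $\mu_0,\mu_1$. Its error in (2) is $\frac12\int(\gamma'-\gamma)\,d\lambda\ne0$.

Finally, $\mathbb P(g(R)\in\cdot\,,T=1-t)=\nu/4$, whereas the law of $g(R)$ is $(\nu+\gamma_*\lambda)/2$, which lies between $\nu/2$ and $2\nu$. The same argument applies to $f$, and the bounds on the propensity scores follow. ∎

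### S1.3 Proof of Theorem 2

**(a)** Fix $t$. Let $E$ be the set of $(u,A_t)$ such that $p_t^A(u')=p_t^A(u)$ for some $u'\in\mathcal U\setminus\{u\}$. Restricting to $|u'-u|\ge1/i$ shows that $E$ is a countable union of closed sets.

Fix $u$. If $u'_j\ne u_j$, the equation $A_t(u'-u)=p_t(u)-p_t(u')$ expresses column $j$ of $A_t$ as a locally Lipschitz function of $u'$ and the other columns. The section of $E$ at $u$ is thus covered by $q$ locally Lipschitz images of subsets of $\mathbb R^{q+k(q-1)}$. Since $q+k(q-1)<kq$, the section is null. By Fubini's theorem, $\mathbb P((U,A_t)\in E)=0$ for almost every $A_t$, which gives (1).

**(b)** Let $r_0\notin\mathcal R_1$ with $u_0=g(r_0)$ interior. Consider the $k$ coordinates of $p_0^A$ and the first coordinate of $p_1^A$. Since $k+1\le q$, their gradients at $u_0$ are linearly independent for almost every $A$. They are then the first $k+1$ coordinates of a $C^1$ chart $\Psi$ on an open neighborhood $O\subset\mathcal U$ of $u_0$.

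Choose a continuous $\chi\ge0$ on $\mathcal R$, with $\chi(r_0)>0$ and compact support in $g^{-1}(O)\setminus\mathcal R_1$. For small $\epsilon>0$, set
$$
f(r)=\Psi^{-1}\big(\Psi(g(r))+\epsilon\chi(r)e_{k+1}\big)\quad\text{on }g^{-1}(O),
$$
and $f=g$ elsewhere. This map is continuous, equals $g$ on $\mathcal R_1$, and satisfies $p_0^A\circ f=p_0^A\circ g$. It is therefore a deconfounder with $\mu_t=p_t^A$. It is separable because $f(\mathcal R)\subset\mathcal U=g(\mathcal B)=f(\mathcal B)$. It overstates the first coordinate of $\theta_1$ by $\epsilon\,\mathbb E\chi(R)>0$.

**(c)** Up to an affine rescaling into the set of possible means, take $p_0(u)=(u_1^2,u_2,\dots,u_q)$ and $p_1(u)=u$. Let $R=(x,y)$ be uniform on $[-1,1]^q\times[-3,1]$, with $T=1\{y>0\}$. Set
$$
g(x,y)=x\ \ (y\ge-1),\qquad g(x,-2)=x/4+e_1/2,\qquad g(x,-3)=x/4-e_1/2,
$$
and interpolate linearly in $y$. Then $g$ maps the frontier $\{y=0\}$ onto $\mathcal U=[-1,1]^q$.

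Write $p_0^A(u)=u_1^2e_1+Mu$, where $M=\operatorname{diag}(0,1,\dots,1)+A_0$. For small $A_0$, the last $q-1$ rows determine a vector $v$ near $e_1$ with $v_1=1$ and $Mv=\lambda e_1$, where $\lambda$ is near zero. For every real $w$,
$$
p_0^A(u+wv)-p_0^A(u)=w(w+2u_1+\lambda)e_1 .
$$
Let $w=\max(-2g_1-\lambda,0)$ on $\{y\le-2\}$ and $w=0$ elsewhere, and put $f=g+wv$.

The function $w$ is continuous, because $g_1\ge1/4$ at $y=-2$, and it is positive near $y=-3$. For small $A_0$, the map $f$ stays in the cube. It equals $g$ on $\mathcal R_1$ and satisfies $p_0^A\circ f=p_0^A\circ g$. As in (b), it is a separable deconfounder. It overstates the first coordinate of $\theta_1$ by $\{1+(A_1v)_1\}\,\mathbb Ew(R)>0$. ∎

### S1.4 Proof of Proposition 1

If $g$ is separable, it is a separable deconfounder in every model with the same observed law. Theorem 1(a) then gives identification.

Otherwise, choose an open ball $O$ whose closure lies in the interior of the cube and misses the compact set $g(\mathcal B)$. By (1), $p_1$ is not constant on $O$. Choose $u^*\in O$ with $p_1(u^*)\ne\mathbb E[p_1(U)\mid U\in O,T=0]$.

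Let $\chi\ge0$ be smooth and positive exactly on $O$, and let $\Phi_v$ be the flow of the vector field $\chi(u)(u^*-u)$. Each $\Phi_v$ is a diffeomorphism that fixes the complement of $O$. For $u\in O$, we have $\Phi_v(u)\to u^*$ as $v\to\infty$.

Set $g'=\Phi_v\circ g$ on $\mathcal R_0$ and $g'=g$ on $\mathcal R_1$. The two definitions agree on $\mathcal B$, so $g'$ is continuous. Define
$$
Y'(0,u)=Y(0,\Phi_v^{-1}(u)),\qquad Y'(1,u)=Y(1,u).
$$
The observed data are almost surely unchanged, and continuity, condition (1) and positivity of the densities are preserved. However,
$$
\theta_1'-\theta_1=\mathbb E\big[\{p_1(\Phi_v(U))-p_1(U)\}1\{U\in O,T=0\}\big]
$$
has a nonzero limit as $v\to\infty$, by dominated convergence. ∎

### S1.5 Proof of Theorem 3

Constants $C$ depend only on $(k,q,\alpha,L,\Lambda)$. Steps 1–4 show that, for a population text and $1\le m\le n$,
$$
\mathbb E|\hat Z_m-Z|^2\le C(\ell^4m^{-2a}+\zeta^2). \tag{S1}
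$$
The factual component contributes at most $C/m$, so we study the other one. Fix $t$. In Steps 1–4, all probabilities and expectations involving the text are restricted to the event $\{T=t\}$. Put $\bar q=\max(q,2\alpha)\ge2$, so that $a=\alpha/\bar q$.

Fix a radius $h$ and let $\delta=h^\alpha\le h$. Generate in advance $m$ pairs and every measurement that the search could request. This suffices, because each pair uses at least one respondent. In particular, $\hat V_i$ is defined even if pair $i$ is discarded or never drawn. Write $V_i=p_t(U_i^t)$.

Let $\mathcal G_h$ be the event that each of these measurements is within its precision of its conditional mean. There are at most $1+m(\ell+3)$ of them. By Hoeffding's inequality, each misses with probability at most $2ke^{-6\ell}$. Hence $\mathbb P(\mathcal G_h^c)\le Cn^{-4}$.

**Step 1: a successful search is accurate.** On $\mathcal G_h$, a retained pair has $|V_i-\hat v|\le4h$ and $|\hat V_i-\hat v|\le5h$. Assumptions 4 and 5 give $|\hat W_i-\varphi_t(\hat V_i)|\le C(\delta+\zeta)$. Applying (3) to the Taylor polynomial of $\varphi_t$ at $\hat v$ gives
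$$
\Big|\sum_iw_i\varphi_t(\hat V_i)-\varphi_t(\hat v)\Big|\le Ch^\alpha .
$$
Also $|\varphi_t(\hat v)-p_{1-t}(U)|\le C\delta$. The output is therefore within $C(h^\alpha+\zeta)$ of $p_{1-t}(U)$.

**Step 2: weights are found early.** Partition $\mathbb R^k$ into cubic cells of side $h$. Say that a point is *spanned* by a list if (3), with that point in place of $\hat v$, has a solution supported on the members of the list in the same cell. Let $F_i$ be the event that $\hat v$ is not spanned by $\hat V_1,\dots,\hat V_{i-1}$. We claim that, for every cell $I$,
$$
\mathbb P(\hat v\in I,\,F_i)\le\Lambda D/i. \tag{S2}
$$

Map those of $\hat V_1,\dots,\hat V_i$ that lie in $I$ to their vectors of monomials of degree at most $\beta$, in $\mathbb R^D$. Among these vectors, choose a basis of their span with maximal volume. By Cramer's rule, each remaining vector is a combination of the basis with coefficients in $[-1,1]$. Hence at most $D$ of the points in $I$ are not spanned by the other $i-1$ points. By exchangeability, $\hat V_i$ is such a point with probability at most $D/i$.

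The measurement $\hat v$ arises from $U$ in the same way as $\hat V_i$ arises from $U_i^t$, and both are independent of the earlier pairs and their measurements. Assumption 4 therefore gives (S2).

On $\mathcal G_h$, a drawn pair with $\hat V_i$ in the cell of $\hat v$ is retained, because its measurement at precision $\rho$ is within $\rho+\delta+h\le3\rho$ of $\hat v$. Thus, on $\mathcal G_h$, pair $i$ is drawn only if $F_i$ occurs.

**Step 3: failure is rare.** Run the search on the $m$ pairs without a budget, and let $S$ be the number of respondents it uses. On $\mathcal G_h$, pair $i$ is screened at precision $\rho$ only if $|V_i-\hat v|\le8\rho$. This is trivial for $\rho=1$, and otherwise follows from passing the screen at $2\rho$. Likewise, the pair is retained only if $|V_i-\hat v|\le8h$.

On $\mathcal G_h$, the point $\hat v$ is within $h$ of $p_t(\mathcal U)$. By Assumption 5(a), the part of $p_t(\mathcal U)$ within $9\rho$ of $V_i$ is covered by $C(\rho/h)^q$ sets of diameter $h$. If $|V_i-\hat v|\le8\rho$, then $\hat v$ therefore lies in one of $C(\rho/h)^q$ cells determined by $V_i$.

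Since $V_i$ is independent of $(T,\hat v,F_i)$, (S2) bounds the probability that $\mathcal G_h$ holds and pair $i$ is screened at precision $\rho$ by $C(\rho/h)^{\bar q}/i$. It bounds the probability that $\mathcal G_h$ holds and the pair is retained by $C/i$. Consequently,
$$
\mathbb E[S1_{\mathcal G_h}]\le C\ell\delta^{-2}+C\ell\sum_{i=1}^m\frac1i\Big\{\sum_\rho\rho^{-2}(\rho/h)^{\bar q}+\delta^{-2}\Big\}\le C\ell^3h^{-\bar q},
$$
where we used $\bar q\ge2$ and $\bar q\ge2\alpha$. Failure implies $S\ge m$, so Markov's inequality gives
$$
\mathbb P(\text{failure at }h,\ \mathcal G_h)\le C(h_0/h)^{\bar q},\qquad h_0=(\ell^3/m)^{1/\bar q}\ge2^{-\ell}.
$$

**Step 4: combining the radii.** Let $H$ be the smallest successful radius, with $H=1$ if there is none. If $H>2h_0$, the search at $H/2$ was run and failed. With $\mathcal G=\bigcap_h\mathcal G_h$, it follows that
$$
\mathbb E[H^{2\alpha}1_{\mathcal G}]\le(2h_0)^{2\alpha}+C\sum_{h\ge h_0}h^{2\alpha}(h_0/h)^{\bar q}\le C\ell h_0^{2\alpha}\le C\ell^4m^{-2a}.
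$$
On $\mathcal G$, the error is at most $C(H^\alpha+\zeta)$ by Step 1. Off $\mathcal G$, it is at most one, and $\mathbb P(\mathcal G^c)\le Cn^{-3}$. Summing over $t$ proves (S1).

**Step 5: combining the levels.** Let $\bar Z=N^{-1}\sum_iz(R_{j_0i})$. The mean of $\hat\theta-\bar Z$ telescopes to $\mathbb E(\hat Z_{2^J}-Z)$. Its summands are independent across texts, and by (S1) each summand at level $j$ has second moment at most $C(\ell^42^{-2aj}+\zeta^2)$. Since $2a\le1$ and $2^J\asymp n/\ell^2$,
$$
\mathbb E|\hat\theta-\bar Z|^2\le C\sum_{j=j_0}^J2^{j-J}(\ell^42^{-2aj}+\zeta^2)\le C(\ell^7n^{-2a}+\zeta^2). \tag{S3}
$$
Together with $\mathbb E|\bar Z-\theta|^2\le C/N\le C\ell^8/n$, this proves the rate.

If $a=1/2$ and $\zeta^2\le1/n$, then (S3) gives $N\,\mathbb E|\hat\theta-\bar Z|^2\le C/\ell$. The central limit theorem for $\bar Z$ yields the limit law. By (S1), the imputations at level $j_0$ have mean squared error $O(\ell^{-2})$. They are bounded, so $\hat\Sigma\to\Sigma$ in probability.

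Coverage follows from Slutsky's theorem when $c^\top\Sigma c>0$. Otherwise $c^\top\bar Z=c^\top\theta$ almost surely, and Markov's inequality bounds the probability of noncoverage by $O(\ell^{-1/2})$. ∎

### S1.6 Proof of Theorem 4

For $u\in[0,1]^q$, let $p(u)=(1+u_1,\dots,1+u_q,1,\dots,1)/(4k)\in\mathbb R^k$.

**Step 1: two elementary bounds.** Let $\mathcal R=\{0,1\}$ and $T=R$. Take $U\equiv0$ and $p_0=p(0)$, and compare $p_1=p(0)$ with $p_1=p(n^{-1/2}e_1)$. For any procedure, the Kullback–Leibler divergence is bounded by a constant, so Le Cam's method gives the bound $cn^{-1/2}$.

Next, compare the model with $U\equiv0$, $p_0=p(0)$ and $p_1=p(\zeta e_1)$ to the model with $U=\zeta Re_1$ and $p_0=p_1=p$. Both satisfy the assumptions and produce the same data, but their effects are $\zeta/(4k)$ and zero. This gives the bound $c\zeta$.

It remains to obtain the first term of (a) when $\alpha<q/2$, and to prove (b).

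**Step 2: a family of models.** Take the grid $\{1/\kappa,\dots,1\}^q$, which has $K=\kappa^q$ points, and signs $\varepsilon_u=\pm1$. With $\eta=c_0\kappa^{-\alpha}$, set
$$
p_0(u)=p(u),\qquad p_1(u)=p(u)+\eta\varepsilon_ue_1 .
$$
Let $\chi$ be smooth, equal to one for $|x|\le1/4$ and zero for $|x|\ge1/2$. For a small constant $c_0\le1/(16k)$, Assumption 5 holds with $L=8k$ and
$$
\varphi_t(x)=x+(-1)^t\eta e_1\sum_u\varepsilon_u\,\chi\big(4k\kappa(x-p(u))\big).
$$

Let $Q$ and $P\le3Q$ be distributions on the grid. Let $R$ be uniform on $\{1,\dots,M\}\times\{0,1,2\}$, with $f_T(i,j)=1\{j=1\}$. A pair is $((i,0),(i,1))$ with $i$ uniform. Draw the map $g$ at random, with $g(i,0)=g(i,1)\sim Q$ and $g(i,2)\sim P$, all independently.

As $M\to\infty$, Assumption 4 holds with $\Lambda=2$ and $U^0=U^1$ with probability tending to one, and
$$
\tau\to\eta\,(2\,\mathbb E_Q\varepsilon+\mathbb E_P\varepsilon)/3\quad\text{in probability}. \tag{S4}
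$$
The priors on $(Q,P,\varepsilon)$ below have finite support, so for each $n$ we may choose $M$ to make these approximation errors negligible.

Any procedure can be simulated from $n$ independent draws of $(u,\varepsilon_u)$ under $Q$ and $n$ independent draws of $u$ under $P$, by generating each value of $g$ when it is first needed. This remains true if $U$ is revealed for the rated texts.

**Step 3: two priors.** For $j=1,\dots,\ell$, let $\omega_j=\prod_{i\le\ell,\,i\ne j}i^2/(i^2-j^2)$. Lagrange interpolation gives $\sum_j\omega_j\psi(j^2)=\psi(0)$ for polynomials of degree below $\ell$. Also
$$
|\omega_j|=\frac{2(\ell!)^2}{(\ell-j)!\,(\ell+j)!}\le2 .
$$
Let $(X,\xi)=(j^2,\operatorname{sign}\omega_j)$ with probability $|\omega_j|/(4j^2)$, and $(0,1)$ with the remaining probability. Then
$$
1/4\le\mathbb EX\le\ell/2,\qquad\mathbb E[\xi X]=1/4,\qquad\mathbb E[\xi X^j]=0\quad(2\le j\le\ell). \tag{S5}
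$$

Choose the least $\kappa$ with $K\ge200n\ell^2$. Draw independent copies $(X_u,\xi_u)$ and independent uniform signs $\varepsilon_u$. Under hypothesis $\sigma=\pm1$, put
$$
Q(u)\propto X_u,\qquad P(u)\propto X_u(1+\sigma\varepsilon_u\xi_u/2),
$$
taking both uniform if all $X_u$ vanish. Then $P\le3Q$.

The grid averages of $X$, $X\xi$, $X\varepsilon$ and $X\xi\varepsilon$ deviate from their means by $O_p(\ell^2/\sqrt K)$. Hence
$$
\mathbb E_Q\varepsilon=o_p(1/\ell),\qquad \mathbb E_P\varepsilon=\frac{\sigma}{8\,\mathbb EX}+o_p(1/\ell).
$$
By (S4) and (S5), $\sigma\tau\ge\eta/(13\ell)$ with probability tending to one.

**Step 4: the priors cannot be distinguished.** Let $\lambda=1/(5\ell^2)$. At each $u$, observe independent Poisson counts with means $\lambda X_u$ and $\lambda X_u(1+\sigma\varepsilon_u\xi_u/2)$. Observe $\varepsilon_u$ if the first count is positive.

With probability tending to one, $\sum_uX_u\ge K/8$, so both total means are at least $2.5n$ and both total counts exceed $n$. Randomly ordering the counted points then supplies the samples required in Step 2. It is thus enough to compare the two Poisson experiments.

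Consider one grid point, with counts $(m,m')$. If $m=0$, averaging over the hidden sign makes the two probabilities equal. If $m\ge1$, the probabilities of $(m,m',\varepsilon)$ differ by $\frac{\varepsilon}{2}\,\mathbb E[\xi F_{mm'}(\lambda X)]$, where
$$
F_{mm'}(y)=\frac{y^{m+m'}}{m!\,m'!}\Big\{(3/2)^{m'}e^{-5y/2}-(1/2)^{m'}e^{-3y/2}\Big\}.
$$
For $m\ge1$, this power series has no term of degree below two. By (S5), the terms of degrees $2,\dots,\ell$ contribute nothing. Summed over $(m,m')$, the absolute coefficients of $y^j$ are at most $2\cdot5^j/j!$.

Since $\lambda X\le1/5$, the total variation distance at one grid point is at most $\sum_{j>\ell}1/j!\le1/\ell!$. Over the whole grid it is at most $K/\ell!\to0$.

No test can therefore distinguish the two priors, and the worst-case error is at least $c\eta/\ell$. Since $K\asymp n\ell^2$ and $\alpha<q/2$, this is at least a constant times $n^{-\alpha/q}/\ell^2$. Part (a) follows.

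**Step 5: bounded replication.** Take $\kappa=b+2$, and index the grid points on one line parallel to the first axis by $j=0,\dots,b+1$. Let $\varepsilon_j=(-1)^j$, let $Q$ be uniform on this line, and let
$$
P^\pm(j)=\frac1{b+2}\Big\{1\pm(-1)^j\binom{b+1}{j}2^{-b-1}\Big\}.
$$
Given $g(i,2)$, the probability of any sequence of $b$ responses to the text $(i,2)$ is a polynomial in $j$ of degree at most $b$. Such a polynomial has the same mean under $P^+$ and $P^-$. After averaging over $g$, the full table of $b$ responses to every text therefore has the same law under both choices.

By (S4), the limiting effects differ by $2\eta/\{3(b+2)\}$, which does not depend on $n$. This proves (b). ∎
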